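\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Size-Free and Tight Sample Complexity for\\ Compositional Nonparametric Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study predictors given by a binary tree with $k$ sum or product nodes, whose weighted leaves apply one of $q$ basis functions to one of $p$ covariates. For weights in the unit $\ell_1$ ball, Xu, Honorio and Wang showed that $O(k\log(pq)+\log k!)$ samples suffice for uniform convergence. We show that $\Theta(\log(pq))$ samples are sufficient and necessary, for every $k$. For weights of $\ell_1$ norm at most $B$, the sample complexity in high dimensions is $\Theta(\min\{k,Be^{2B/e}\}\log(pq))$. We also determine the minimax rate for regression up to one logarithmic factor, whenever the sample size $n$ is polynomial in $pq$. For trees of unrestricted size, this rate changes its exponent at each of $n=(pq)^2,(pq)^6,(pq)^{12},\dots$
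\end{abstract}

\section{Introduction}
Nonparametric methods usually fix in advance which covariates may interact. Xu, Honorio and Wang \cite{xhw} proposed to learn the interactions instead, by building a predictor from sums and products of weighted univariate basis functions. Their main theorem concerns trees with at most $2k+1$ nodes and leaf weights $\|w\|_1\le1$. It bounds the generalization error by $O(\sqrt{(k\log(pq)+\log k!)/n})$.

We ask what really governs the sample complexity of these trees. Two extreme cases suggest that it is not the number of nodes:
\begin{itemize}
\item A tree of sums is a linear predictor in an $\ell_1$ ball, whose complexity is logarithmic in $pq$ regardless of the number of terms \cite{kakade}.
\item A product of $l$ leaves has a coefficient of at most $l^{-l}$, so long products contribute very little.
\end{itemize}
We show that every tree is a convex combination of pure products with the same weight constraint.

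We prove four results. First, we remove $k$ from the theorem of \cite{xhw} without adding any assumption. The generalization error is $O(\sqrt{\log(2pq)/n})$, simultaneously for trees of all sizes. Second, this order is optimal for all $k,p,q,n$, and in classification no estimator does better. Third, under the constraint $\|w\|_1\le B$, the sample complexity of classification is $\Theta(s\log(pq))$ with $s\asymp\min\{k+1,Be^{2B/e}\}$, provided that $pq\ge2s^2$. In lower dimensions a different formula takes over, and we determine it up to logarithmic factors when $B=O(\log(pq))$. Finally, for regression with $\|w\|_1\le1$ and $(pq)^{r(r-1)}\le n\le(pq)^{r(r+1)}$, the minimax excess risk is
\[
\frac1n\min\Big\{k+1,\ (pq)^{(r-1)/2}\,n^{1/(2r)}\Big\},
\]
up to a factor $\log(pq)$ and constants that depend on the integer $r$.

For comparison, the closest recent bounds concern symbolic regression, with more general operators than ours. Nomura, Hamano and Ono \cite{nomura} use a union bound over tree structures. Their count has no factorial, and in our setting it leads to $O(k\log(pq))$ samples. The bound of Kocabay, Akku\c{s} and Yal\c{c}{\i}n \cite{kocabay} is exponential in the depth. The principle that weights can matter more than size comes from neural networks \cite{bartlett,golowich}, and norm-based bounds are known for polynomial networks of a fixed architecture \cite{zhu}. Our results do not contradict the lower bound $\Omega(k\log(pq)-\log k!)$ of \cite{xhw}. That bound gives unit weight to each of $k+1$ leaves, so its ensemble lies outside the class $\|w\|_1\le1$.

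Section 2 describes the model and its convex hull. Sections 3 and 4 give upper and lower bounds on the number of samples. Section 5 treats regression.

\section{Compositional Nonparametric Trees and Their Convex Hull}
This section fixes the notation and states the structural fact behind our main theorem. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ denote positive constants that depend only on $r$. Their values may change from line to line.

\paragraph{The Prediction Problem.}
We observe $n$ i.i.d.\ pairs $(x_i,y_i)$ from a distribution $\D$ on $\R^p\times\mathcal Y$. Given a loss $d$, the true and empirical risks of a predictor $g$ are
\[
R(g)=\E\,d(y,g(x)),\qquad \widehat R(g)=\frac1n\sum_{i=1}^n d(y_i,g(x_i)).
\]
Until Section 5, the loss takes values in $[0,1]$ and is $\kappa$-Lipschitz in its second argument. The two losses used in \cite{xhw} are the \emph{ramp loss} $\min(1,\max(0,1-yy'))$ with $y=\pm1$ and $\kappa=1$, and the \emph{truncated square loss} $\min(1,(y-y')^2/2)$ with $\kappa=\sqrt2$.

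\paragraph{The Weighted Labeled Binary Tree.}
Fix basis functions $\phi_1,\dots,\phi_q:\R\to[-1,1]$, and put
\[
m=pq,\qquad K=k+1.
\]
We call the $m$ functions $x\mapsto\phi_i(x_j)$ \emph{features}, and denote them by $\xi_1,\dots,\xi_m$. A \emph{tree} is a finite binary tree whose internal nodes are labeled $+$ or $*$ and whose leaves have the form $w_i\xi_{a_i}$. Its \emph{budget} is $\|w\|_1$. For $B\ge1$, let $\W_{2k+1}(B)$ be the set of trees with at most $K$ leaves and budget at most $B$. We allow $k=\infty$, which means that the size is unrestricted. The class of \cite{xhw} is $\W_{2k+1}(1)$. By the Catalan bound, there are at most $8^K$ trees with at most $K$ leaves if only internal nodes are labeled, and at most $(8m)^K$ if the leaves also carry features.

A tree computes a formal polynomial $g=\sum_u g_uu$, where $u$ runs over the monomials in $\xi_1,\dots,\xi_m$ of degree $|u|\ge1$. There are at most $m^l$ monomials of degree $l$.

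\begin{lemma}\label{lem:hull}
Every tree $g$ of budget at most $B>0$ satisfies $\sum_u|g_u|\,(|u|/B)^{|u|}\le1$. Consequently,
\[
\conv\W_{2k+1}(B)=\conv\big\{\pm(B/|u|)^{|u|}\,u:\ 1\le|u|\le K\big\}.
\]
\end{lemma}
\begin{proof}[Proof sketch]
At a sum node, convexity lets us move all the weight into one subtree.
\end{proof}
(Appendix A proves all lemmas in full. Appendix B states the standard results that we use.)

For $\lambda\ge1$, the norm $\|g\|_{(\lambda)}=\sum_u|g_u|\lambda^{|u|}$ on polynomials is submultiplicative. By Lemma \ref{lem:hull}, a tree of budget at most $b$ satisfies
\begin{equation}\label{eq:norm}
\|g\|_{(\lambda)}\le\max_{l\ge1}(\lambda b/l)^l\le e^{\lambda b/e},
\qquad\text{and}\qquad \|g\|_{(2)}\le2b\ \text{ if } b\le1 .
\end{equation}

\section{Sufficient Number of Samples}
We first record two properties of trees, and then prove the generalization bounds. The main theorem needs only Lemma \ref{lem:hull}. The two lemmas below serve for large budgets and for regression.

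\paragraph{Properties of the Tree Set.}
The first lemma is a weighted version of the formula decomposition used in parallel evaluation, which goes back to Brent \cite{brent}.

\begin{lemma}\label{lem:cut}
Let $g$ be a tree of budget at most $B$, and let $T\ge1$. Then $g=F(P_1,\dots,P_M)$, where $M\le16T$, each $P_i$ is a tree of budget at most $B/T$, and $F$ is an unweighted sum-product tree whose leaves are the variables $X_1,\dots,X_M$ from left to right. Moreover, for every $I\subseteq\{1,\dots,M\}$, the mixed derivative $(\partial_IF)(P_1,\dots,P_M)$ is $0$, $1$, or a tree of budget at most $B$.
\end{lemma}
\begin{proof}[Proof sketch]
Cut long paths into segments, each of which is an affine map of its input.
\end{proof}

Let $\Ent(\rho)$ be the logarithm of the smallest size of a $\rho$-cover of $\W_\infty(1)$ in the norm $\|\cdot\|_{(2)}$, by polynomials without constant term. For an integer $r\ge1$ and a real $H\ge m^{r-1}$, define
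\[
\rho_r(H)=\prod_{l=1}^{r-1}\frac{m^l}{H}=\frac{m^{r(r-1)/2}}{H^{r-1}}\le1 .
\]

\begin{lemma}\label{lem:ent}
For all $r\ge1$ and $H\ge m^{r-1}$, we have $\Ent(2\rho_r(H))\le C_rH\log(2mH)$.
\end{lemma}
\begin{proof}[Proof sketch]
We use induction on $r$. Cut the tree into small pieces, encode their low-degree terms accurately, and use the previous cover for the remaining terms.
\end{proof}

\paragraph{Size-Free Uniform Convergence.}
Define $\Lambda_B=\max_{l\ge1}l\,(B/l)^{2l}$, where $l$ is an integer. Then $\Lambda_1=1$, and for $B\ge1$,
\begin{equation}\label{eq:Lambda}
\max\{B^2,\ cBe^{2B/e}\}\le\Lambda_B\le Be^{2B/e}.
\end{equation}
For the lower bound, take $l=1$ and $l=\max(1,\lfloor B/e\rfloor)$. For the upper bound, use $(B/l)^l\le e^{B/e}$ when $l\le B$, and $l(B/l)^{2l}\le B$ when $l>B$.

Our main theorem shows that $O(\log(pq))$ samples suffice in the setting of \cite{xhw}.

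\begin{theorem}\label{thm:main}
Fix any basis, any distribution $\D$, any $B\ge1$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $k$ and all $g\in\W_{2k+1}(B)$,
\[
R(g)\le\widehat R(g)+2\kappa\sqrt{\frac{2\Lambda_B\log(9pq)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
In particular, for $\|w\|_1\le1$ and a $1$-Lipschitz loss, the middle term is $\sqrt{8\log(9pq)/n}$.
\end{theorem}
\begin{proof}
We prove the bound, with $\Lambda$ in place of $\Lambda_B$, for every class of the form
\begin{equation}\label{eq:class}
\mathcal G=g_0+\conv\{\pm a_{|u|}u:\ |u|\ge1\},\qquad\text{where } a_l>0 \text{ and } l\,a_l^2\le\Lambda\text{ for all }l,
\end{equation}
and $g_0$ is a fixed function. By Lemma \ref{lem:hull}, the theorem is the case $g_0=0$, $a_l=(B/l)^l$.

Fix $x_1,\dots,x_n$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Put
\[
Z=\frac1{\sqrt{n\Lambda}}\,\sup_u\ a_{|u|}\Big|\sum_{i=1}^n\sigma_iu(x_i)\Big| .
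\]
Translation and convex hulls leave the Rademacher complexity unchanged, so the empirical Rademacher complexity of $\mathcal G$ equals $\sqrt{\Lambda/n}\,\E Z$. Since $|u(x_i)|\le1$ and $\sqrt\Lambda/a_l\ge\sqrt l$, Hoeffding's inequality gives
\[
\P[Z>t]\le2\sum_{l\ge1}\big(me^{-t^2/2}\big)^l .
\]
The right side is at most $3me^{-t^2/2}$ whenever the latter is at most $1$. Hence
\[
\E Z^2\le\int_0^\infty\min(1,3me^{-v/2})\,dv=2\log(3m)+2\le2\log(9m).
\]
The Rademacher complexity is therefore at most $\sqrt{2\Lambda\log(9m)/n}$, and (B1) finishes the proof.
\end{proof}

\begin{corollary}
Let $\hat g$ minimize $\widehat R$ over $\W_{2k+1}(1)$. If $n\ge(16\kappa^2\log(9pq)+4\log(2/\delta))/\epsilon^2$, then $R(\hat g)\le\inf_{\W_{2k+1}(1)}R+\epsilon$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Fix $g$ in the class. Apply Theorem \ref{thm:main} to $\hat g$ and Hoeffding's inequality to $g$, each with failure probability $\delta/2$. Since $\widehat R(\hat g)\le\widehat R(g)$,
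\[
R(\hat g)-R(g)\le\sqrt{8\kappa^2\log(9m)/n}+\sqrt{2\log(2/\delta)/n}\le\epsilon .
\]
Now let $R(g)$ decrease to the infimum.
\end{proof}

\begin{remark}
A generalization error of $O(n^{-\alpha})$, with $0<\alpha<1/2$, now needs only $\log(pq)=O(n^{1-2\alpha})$. The corresponding statement in \cite{xhw} requires both $k$ and $\log q$ to be $O(n^{1/2-\alpha})$.
\end{remark}

\paragraph{Large Budgets.}
When $\Lambda_B$ is much larger than $K$ or $m$, better bounds are available. Define the worst-case generalization error
\[
\Delta_n=\sup_\D\ \E\sup_{g\in\W_{2k+1}(B)}\big(R(g)-\widehat R(g)\big).
\]
For $m\ge2$, put $L=e^{B/e}$, choose an integer $r\ge1$ as follows, and define $J$:
\begin{equation}\label{eq:J}
m^{(r-1)^2}\le L^2\le m^{r^2},\qquad J=\big(L^2m^{r(r-1)}\big)^{1/(2r-1)} .
\end{equation}
Then $m^{r-1}\le J\le m^r$, $\rho_r(J)=\sqrt J/L$, and $B\le2r^2\log m$.

\begin{theorem}\label{thm:large}
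For any basis, and for the ramp loss or the truncated square loss:
\begin{enumerate}
\item[(a)] $\Delta_n\le C\sqrt{K\log(2Km)/n}$ for every $B$ and every finite $k$.
\item[(b)] Under \eqref{eq:J}, $\Delta_n\le C_rB\sqrt{J\log(m)/n}$ for every $k\le\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) This part is a routine use of the method of Goldberg and Jerrum \cite{gj}. Suppose that the loss class shatters $N\ge K$ samples with thresholds $\tau_i$, which must lie in $[0,1)$. The inequality $d(y_i,g(x_i))>\tau_i$ reads $1-y_ig(x_i)>\tau_i$ or $(y_i-g(x_i))^2>2\tau_i$. For a fixed labeled tree, this is a polynomial inequality of degree at most $2K$ in at most $K$ weights. By (B2), $2^N\le(8m)^K(16eN)^K$. Thus $N\le CK\log(2Km)$, and (B3) applies.

(b) If $r=1$, then $\Lambda_B\le BJ$, and we integrate the tail bound of Theorem \ref{thm:main}. Let $r\ge2$. Lemma \ref{lem:cut} with $T=B$ writes $g=F(P_1,\dots,P_M)$, with $M\le16B$ pieces of budget at most $1$. Lemma \ref{lem:ent} with $H=32BJ$ gives approximations $\widehat P_i$ from a fixed cover, with
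\[
\|\widehat P_i-P_i\|_{(2)}\le\beta:=\rho_r(J)/(16B).
\]
The polynomial $g_0=F(\widehat P_1,\dots,\widehat P_M)$ ranges over a fixed set $\mathcal N$ with
\[
\log|\mathcal N|\le16B\big(\log8+C_rH\log(2mH)\big)\le C_rB^2J\log m .
\]
Since $F$ is multilinear, $g_0-g=\sum_{I\ne\emptyset}(\partial_IF)(P)\prod_{i\in I}(\widehat P_i-P_i)$. Take $\lambda=1+1/B\le2$. By Lemma \ref{lem:cut} and \eqref{eq:norm}, each derivative has $\|\cdot\|_{(\lambda)}$-norm at most $e^{1/e}L$. As $M\beta\le\rho_r(J)\le1$,
\[
\|g-g_0\|_{(\lambda)}\le e^{1/e}L\big((1+\beta)^M-1\big)\le2e^{1/e}L\rho_r(J)\le3\sqrt J .
\]
So $g$ belongs to the class \eqref{eq:class} with center $g_0$ and $a_l=3\sqrt J\lambda^{-l}$. We may take $\Lambda=9BJ$, because $\lambda^{2l}\ge l/B$. Apply the bound for \eqref{eq:class} to every $g_0\in\mathcal N$ with failure probability $\delta/|\mathcal N|$, and integrate over $\delta$.
\end{proof}

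\section{Necessary Number of Samples}
We now prove lower bounds for all estimators, including those that do not output a tree. Define the minimax excess risk
\[
\EE_n=\inf_{\hat g}\ \sup_\D\Big(\E R(\hat g)-\inf_{g\in\W_{2k+1}(B)}R(g)\Big).
\]
Approximate empirical risk minimization shows that $\EE_n\le\Delta_n$.

Like \cite{xhw}, we use restricted ensembles and a specific basis. We take the \emph{square waves} $\phi_i(z)=(-1)^{\lfloor2^iz\rfloor}$. Every vector in $\{\pm1\}^m$ is then the feature vector of some point, so we may describe points by prescribing the signs of their features. For any other basis in which $\phi_1$ attains both $1$ and $-1$, the same proofs work with $p$ in place of $m$.

The ensembles rest on two lemmas. For $t$ a power of two, let $A_t$ be the Sylvester--Hadamard matrix of order $t$. Its entries are $\pm1$, its first row and column consist of ones, $A_t/\sqrt t$ is orthogonal, and $A_t\otimes A_{t'}=A_{tt'}$. Hadamard matrices are a known tool for shattering with a margin, see \cite{alon}. We need a version with coefficients $\pm1$, which is in the spirit of Elton's theorem \cite{elton}.

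\begin{lemma}\label{lem:had}
There is an absolute constant $c_0\in(0,1]$ such that every $A_t$ has a submatrix $A$, made of at least $c_0t$ of its rows, with the following property. For every sign vector $\theta$ indexed by these rows, some $\omega\in\{\pm1\}^t$ satisfies $\theta_a(A\omega)_a\ge c_0\sqrt t$ for all $a$.
\end{lemma}
\begin{proof}[Proof sketch]
Count the sign patterns of $A_t\omega$ and apply the Sauer--Shelah lemma.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $m^{r-1}\le H\le m^r$ and $(2r)^r\le s\le H$. There are powers of two $t_1,\dots,t_r$, with product $t\in[c_rs,s]$, and distinct features $\xi_{l,i}$ $(l\le r,\ i\le t_l)$, with the following property. For all signs $\omega$ and all $0\le a\le r^{-r}\rho_r(H)/t$, the polynomial
\[
g_\omega=a\sum_{i_1\le t_1,\dots,i_r\le t_r}\omega_{i_1\dots i_r}\,\xi_{1,i_1}\cdots\xi_{r,i_r}
\]
is computed by a tree with at most $s$ leaves and budget at most $1$.
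\end{lemma}
\begin{proof}[Proof sketch]
Factor the sum level by level, and give each level a budget of $1/r$.
\end{proof}

\begin{theorem}\label{thm:lower}
For the square-wave basis and the ramp loss, and for all $0\le k\le\infty$ and $B\ge1$, we have $\EE_n\ge\frac1{16}\min\{1,\sqrt{N/n}\}$ for each of the following values of $N$:
\begin{enumerate}
\item[(a)] $N=1+\lfloor\log_2m\rfloor$.
\item[(b)] $N=c\,s\log(m/s)$, for any $1\le s\le\min\{K,\Lambda_B,m/2\}$.
\item[(c)] $N=c_r\min\{K,J\}$, under \eqref{eq:J}.
\end{enumerate}
\end{theorem}
\begin{proof}
Call the points $x^1,\dots,x^N$ \emph{shattered} if, for every $\theta\in\{\pm1\}^N$, some $g_\theta\in\W_{2k+1}(B)$ satisfies $\theta_ig_\theta(x^i)\ge1$ for all $i$. We first recall the standard argument that turns a shattered set into a lower bound.

Let $x$ be uniform on these points, and let $y=\pm1$ have mean $\gamma\theta_i$ at $x^i$, where $\gamma=\frac14\min\{1,\sqrt{N/n}\}$. The conditional risk of a prediction $z$ at $x^i$ is
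\[
1-\tfrac12(1+\gamma\theta_i\sign z)\min(1,|z|).
\]
Its minimum $(1-\gamma)/2$ is attained by $g_\theta$, and it is at least $(1+\gamma)/2$ when $\theta_iz\le0$. So each wrong sign adds at least $\gamma/N$ to the excess risk. For two $\pm1$-valued variables with means $\mu,\mu'\in[-\frac12,\frac12]$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\chi^2=\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2 .
\end{equation}
Thus the laws of the sample for two neighboring $\theta$ have divergence at most $16n\gamma^2/(3N)\le1/3$. By (B4), $\EE_n\ge\gamma/4$. It remains to construct shattered sets.

(a) On $N$ points, let the features include all $2^{N-1}\le m$ sign patterns whose first entry is $1$. Single leaves with weights $\pm1$ shatter these points.

(b) We use a product of $\ell$ sums, each with $t$ leaves and budget $b$. Let $B_0\ge e$ be an absolute constant such that $c_0e^{\lfloor B_0/e\rfloor}\ge1$. We choose the parameters and a matrix $A$ as follows.
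\begin{itemize}
\item If $s\le B$ or $B\le B_0$, take $\ell=\lfloor\min\{s,B\}\rfloor$, $t=b=1$ and $A=(1)$.
\item Otherwise take $\ell=\lfloor B/e\rfloor$ and $b=e$. Let $t$ be the largest power of two not exceeding $\min\{s/\ell,\,c_0^2e^{2\ell}\}$, and take $A$ from Lemma \ref{lem:had}.
\end{itemize}
In both cases $\ell b\le B$. We also have $cs\le\ell t\le s$, because $s\le Be^{2B/e}$. Moreover, for each sign vector $\theta$ some $\omega\in\{\pm1\}^t$ satisfies
\begin{equation}\label{eq:margin}
\theta_a\,b^\ell t^{-1}(A\omega)_a\ge1\quad\text{for all rows }a .
\end{equation}
Put $h=\lfloor\log_2(m/s)\rfloor\ge1$. The points are the triples $(j,a,i)$, where $j\le\ell$, $a$ is a row of $A$, and $i\le h$. We use $\ell t2^h\le m$ features $\xi_{j,\nu,v}$, where $j\le\ell$, $\nu\le t$ and $v\in\{\pm1\}^h$. Their values are
\[
\xi_{j,\nu,v}(j',a,i)=\begin{cases}A_{a\nu}v_i&\text{if }j'=j,\\ 1&\text{otherwise.}\end{cases}
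\]
For any choice of vectors $v(j,\nu)$, the tree
\[
g=\prod_{j\le\ell}\ \sum_{\nu\le t}\frac bt\,\xi_{j,\nu,v(j,\nu)}
\]
has $\ell t\le K$ leaves and budget $\ell b\le B$. At the point $(j,a,i)$, every factor except the $j$th equals $b$. Hence $g(j,a,i)=b^\ell t^{-1}(A\omega^{j,i})_a$, where $\omega^{j,i}_\nu=v(j,\nu)_i$. The vectors $\omega^{j,i}$ can be chosen separately for each pair $(j,i)$. By \eqref{eq:margin}, all the points are shattered, and there are at least $c_0\ell th\ge cs\log(m/s)$ of them.

(c) If $K<2B$, apply (b) with $s=\min\{K,\Lambda_B,m/2\}$. Here $s\ge c_rK$, since $\Lambda_B\ge B$ and $B\le2r^2m$. Now let $K\ge2B$, and put
\[
s=\min\{K/2,\ (c_0r^{-r}e^{-2})^2J\}.
\]
If $s<(2r)^r$, part (a) suffices. Otherwise apply Lemma \ref{lem:cube} with $H=J$ and $a=r^{-r}\sqrt J/(Lt)$. Take $t$ points $(j_1,\dots,j_r)$, with $j_l\le t_l$, at which $\xi_{l,i}$ equals $(A_{t_l})_{j_li}$. The vector of values of $g_\omega$ on these points is $aA_t\omega$, and $\xi_{1,1}=1$ on all of them.

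Multiply $g_\omega$ by $\ell=\lfloor(B-1)/e\rfloor$ leaves equal to $e\,\xi_{1,1}$. The resulting tree has at most $K$ leaves and budget at most $B$, and $e^\ell\ge e^{-2}L$. By Lemma \ref{lem:had}, these trees realize all sign patterns on at least $c_0t\ge c_r\min\{K,J\}$ points, with margin
\[
e^\ell a\,c_0\sqrt t\ge c_0r^{-r}e^{-2}\sqrt{J/t}\ge1 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tight}
In the setting of Theorem \ref{thm:lower}, write $\psi(D)=\min\{1,\sqrt{D/n}\}$.
\begin{enumerate}
\item[(a)] If $B=1$, then $\EE_n\asymp\Delta_n\asymp\psi(\log(2pq))$ for all $k,p,q,n$.
\item[(b)] If $s=\min\{k+1,\Lambda_B\}$ and $pq\ge2s^2$, then $\EE_n\asymp\Delta_n\asymp\psi(s\log(pq))$.
\item[(c)] Under \eqref{eq:J}, with $s=\min\{k+1,J\}$, we have $c_r\psi(s)\le\EE_n\le\Delta_n\le C_r\psi(s\log^3(pq))$.
\end{enumerate}
The implied constants in (a) and (b) are absolute.
\end{corollary}
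\begin{proof}
The lower bounds are those of Theorem \ref{thm:lower}, where in (b) we use $m/s\ge\sqrt m$. For the upper bounds, note that $\Delta_n\le1$. Theorem \ref{thm:main} gives (a), and gives (b) when $s=\Lambda_B$. Theorem \ref{thm:large}(a) gives (b) and (c) when $s=K$. Theorem \ref{thm:large}(b) and $B\le2r^2\log m$ give (c) when $s=J$.
\end{proof}

\begin{remark}
The trees in the proof of Theorem \ref{thm:lower}(a) take only the values $\pm1$, where the two losses coincide. So the estimate of $\Delta_n$ in Corollary \ref{cor:tight}(a) also holds for the truncated square loss. By part (b), in high dimensions the sample complexity reaches the order $k\log(pq)$ exactly when $B\ge\frac e2(\log k-\log\log k)-O(1)$.
\end{remark}

\section{Minimax Rates for Regression}
We now take $B=1$, $\mathcal Y=[-1,1]$ and $d(y,y')=(y-y')^2/2$, as in the regression section of \cite{xhw}. The regression function need not be a tree. For sums of leaves alone, the problem is convex aggregation, whose rate has a single transition at $n\approx m^2$ \cite{tsyb03}. Product nodes create an infinite sequence of transitions.

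\begin{theorem}\label{thm:reg}
Let $m\ge2$ and $m^{r(r-1)}\le n\le m^{r(r+1)}$ for an integer $r\ge1$. Put $H=m^{(r-1)/2}n^{1/(2r)}$. For all $0\le k\le\infty$,
\[
c_r\,\frac{\min\{K,H\}}{n}\ \le\ \EE_n\ \le\ C_r\,\frac{\min\{K,H\}\log m}{n}.
\]
The upper bound holds for every basis, and the lower bound holds for the square waves.
\end{theorem}
\begin{proof}
Note that $m^{r-1}\le H\le m^r$ and $\rho_r(H)=H/\sqrt n$.

\emph{Upper bound in terms of $K$.} For a fixed labeled tree, $g(x)$ is a multilinear polynomial in the leaf values, with coefficients $0$ and $1$. On the unit $\ell_1$ ball, each derivative with respect to a weight is therefore at most $\prod_i(1+|w_i|)\le e$ in absolute value. This ball has a $1/n$-net of size at most $(3n)^K$. So at most $(24mn)^K$ trees approximate the class uniformly within $e/n$. They take values in $[-1,1]$ by Lemma \ref{lem:hull}. Applying (B5) with a uniform prior gives
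\[
\EE_n\le\frac{2e+4K\log(24mn)}n\le\frac{C_rK\log m}n .
\]

\emph{Upper bound in terms of $H$.} Put $\rho=2H/\sqrt n$ and $N=\lceil H\rceil$. By Lemma \ref{lem:ent}, there is a set $\mathcal N$ with $\log|\mathcal N|\le C_rH\log m$ such that every tree in the class is $g=g_0+v$, with $g_0\in\mathcal N$ and $\|v\|_{(2)}\le\rho$.

We sparsify $v$ by Maurey's sampling argument \cite{pisier}. Let $Z$ equal $\rho\sign(v_u)u$ with probability $|v_u|/\rho$ for each $u$, and let it equal $0$ with the remaining probability. Then $\E Z=v$ and $|Z(x)|\le\rho$. Counting the degree of $0$ as zero, we also have $\E\deg Z\le\|v\|_{(2)}/\rho\le1$. Let $\tilde g=g_0+N^{-1}\sum_{i\le N}Z_i$, with independent copies $Z_i$ of $Z$. Since $\E\tilde g=g$, the bias-variance identity gives
\[
\E R(\tilde g)\le R(g)+\frac{\rho^2}{2N}\le R(g)+\frac{2H}n .
\]
Clipping $\tilde g$ to $[-1,1]$ does not increase its risk.

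Define a prior $\pi$ on these clipped functions, not depending on $g$, as follows. Draw $g_0$ uniformly from $\mathcal N$, and draw the $N$ terms independently. Each term has mass $\frac14(2m)^{-|u|}$ at each of $\pm\rho u$, and the remaining mass, which is at least $\frac12$, at $0$. Then
\[
\E\log\frac1{\pi(\tilde g)}\le\log|\mathcal N|+N\big(\log4+\log(2m)\,\E\deg Z\big)\le C_rH\log m .
\]
Averaging (B5) over $\tilde g$ gives $\EE_n\le C_rH\log(m)/n$.

\emph{Lower bound.} Put $s=\min\{K,H\}$ and $a=r^{-r}/(4\sqrt n)$. If $s\ge(2r)^r$, take the trees $g_\omega$ of Lemma \ref{lem:cube}. Our value of $a$ is admissible, because $ta\le r^{-r}\rho_r(H)/4$. If $s<(2r)^r$, take $t=1$ and $g_\omega=a\omega\xi_1$. In both cases $t\ge c_rs$ and $|g_\omega|\le1/4$.

Let $x$ be uniform on $[0,1)^p$. The features are then independent uniform signs, so the $t$ monomials of $g_\omega$ are orthonormal. Let $y=\pm1$ have conditional mean $g_\omega(x)$. By \eqref{eq:kl}, neighboring $\omega$ give sample laws with divergence at most $16na^2/3\le1/3$. Estimate each sign of $\omega$ by the sign of the corresponding Fourier coefficient of $\hat g$. The excess risk is $\frac12\|\hat g-g_\omega\|_{L_2}^2$, which by Bessel's inequality is at least $a^2/2$ times the number of wrong signs. By (B4), $\EE_n\ge a^2t/8\ge c_rs/n$.
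\end{proof}

\begin{remark}
For trees of unrestricted size, the first three rates are, up to the logarithm, $n^{-1/2}$ for $n\le m^2$, then $m^{1/2}n^{-3/4}$ for $m^2\le n\le m^6$, and $m\,n^{-5/6}$ for $m^6\le n\le m^{12}$. So limiting the size of the tree can speed up regression, although it does not improve the order of the worst-case generalization error.
\end{remark}

\section{Concluding Remarks}
For the class of \cite{xhw}, the worst-case generalization error is now known up to an absolute constant. Some finer questions remain open. Logarithmic gaps remain in Corollary \ref{cor:tight}(c) and Theorem \ref{thm:reg}. Our constants there depend on $r$, so these results do not settle the case of fixed $pq$ with $B$ or $n$, respectively, tending to infinity. Our estimators are also not computationally efficient, and it would be useful to know which of the rates can be attained in polynomial time.

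\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. \emph{STOC}, 2021.
\bibitem{audibert} J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 37(4):1591--1646, 2009.
\bibitem{bartlett} P. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inform. Theory}, 44(2):525--536, 1998.
\bibitem{brent} R. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM}, 21(2):201--206, 1974.
\bibitem{elton} J. Elton. Sign-embeddings of $\ell_1^n$. \emph{Trans. Amer. Math. Soc.}, 279:113--124, 1983.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.
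\bibitem{golowich} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{kakade} S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. \emph{NIPS}, 2008.
\bibitem{kocabay} \c{S}. T. Kocabay, T. R. Akku\c{s} and K. Yal\c{c}{\i}n. Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331, 2026.
\bibitem{mohri} M. Mohri, A. Rostamizadeh and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press, 2018.
\bibitem{ms} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.
\bibitem{nomura} M. Nomura, R. Hamano and I. Ono. On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402, 2026.
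\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{tsyb03} A. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{tsyb09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{xhw} Y. Xu, J. Honorio and X. Wang. On the statistical efficiency of compositional nonparametric prediction. arXiv:1704.01896, 2017.
\bibitem{zhu} Z. Zhu, F. Latorre, G. Chrysos and V. Cevher. Controlling the complexity and Lipschitz constant improves polynomial nets. \emph{ICLR}, 2022.
\end{thebibliography}

\appendix
\section{Detailed Proofs}

\subsection{Proof for Lemma \ref{lem:hull}}
We shift weight between leaves, in the manner of Motzkin and Straus \cite{ms}. Expanding the tree gives
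\[
g=\sum_{I\in\mathcal I}\ \prod_{i\in I}w_i\xi_{a_i},
\]
where $\mathcal I$ is a family of nonempty sets of leaves, built recursively. A leaf gives its singleton. A sum node gives the union of the families of its children. A product node gives all sets $I'\cup I''$ with one part from each child. In particular, no $I\in\mathcal I$ meets both subtrees of a sum node.

By the triangle inequality, it suffices to show that
\[
\Psi(w)=\sum_{I\in\mathcal I}(|I|/B)^{|I|}\prod_{i\in I}w_i\le1\qquad\text{for }w\ge0,\ \sum_iw_i\le B .
\]
Take a maximizer of $\Psi$ with the smallest support. Suppose that the two subtrees of some sum node have budgets $\alpha,\beta>0$. For $z\in[0,\alpha+\beta]$, multiply the weights in the first subtree by $z/\alpha$, and those in the second by $(\alpha+\beta-z)/\beta$. The total budget is unchanged. Every term of $\Psi$ is a nonnegative multiple of $z^j$ or of $(\alpha+\beta-z)^j$ for an integer $j\ge0$, so $\Psi$ is convex in $z$. One endpoint is then a maximizer with smaller support, which is a contradiction.

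Hence every sum node has a subtree whose weights all vanish. By induction over the tree, at most one term of $\Psi$ is nonzero. That term is at most $1$ by the AM--GM inequality.

The inequality gives one inclusion between the convex hulls, since $\deg g\le K$. For the other, $\pm(B/l)^lu$ with $|u|=l$ is a product of $l$ leaves whose weights have absolute value $B/l$. \qed

\subsection{Proof for Lemma \ref{lem:cut}}
Put $\tau=B/(2T)$. Replace large leaves by sums of smaller ones, so that every leaf has $|w_i|\le\tau$. This changes neither the polynomial nor the budget. Call a node \emph{heavy} if its subtree has budget greater than $\tau$, and \emph{light} otherwise. If the root is light, take $M=1$.

Otherwise, call a heavy node \emph{special} if it has zero or two heavy children. The heavy nodes with no heavy child have disjoint subtrees, so there are at most $2T$ of them. There are fewer with two heavy children. The remaining heavy nodes form maximal chains, each directly above a different special node. So there are at most $4T$ chains.

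One light subtree is attached to each node of a chain. Walk along the chain, and close a segment as soon as its attached budget exceeds $\tau$. Each segment has attached budget at most $2\tau$, and all but one per chain have more than $\tau$. So there are at most $6T$ segments.

A segment maps the value $X$ entering from below to $UX+V$. Here $U$ is the product of the subtrees attached at product nodes, or $1$ if there are none. The polynomial $V$ is the output when $X$ is a leaf of weight zero. Thus $V$ is a tree whose budget is at most the attached budget, and so is $U$ unless $U=1$. Replace the segment by $(U*X)+V$, or by $X+V$ if $U=1$.

The pieces $P_i$ are these trees $U$ and $V$, together with the two subtrees of each heavy node with no heavy child. Each has budget at most $2\tau=B/T$, and there are at most $12T+4T$ of them. Replacing the pieces by variables gives $F$.

For the derivatives, we use induction from the bottom over light children of special nodes, special nodes, and tops of segments. The claim is that each mixed derivative of the corresponding part of $F$, evaluated at the pieces, is $0$, $1$, or a tree whose budget is at most that of the original subtree. For $I=\emptyset$, we get the original subtree itself. For $I\ne\emptyset$ there are four cases.
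\begin{itemize}
\item At a single piece, the derivative is $0$ or $1$.
\item At a sum node, it is $0$ or a derivative of one child.
\item At a product node, it is a product of derivatives of the two children, and the budgets add.
\item At a segment, it is $0$ or $1$ if $I$ contains the variable of $V$. Otherwise it is $1$ or $U$ times a derivative of the part below, and again the budgets add. \qed
\end{itemize}

\subsection{Proof for Lemma \ref{lem:ent}}
Write $\|\cdot\|$ for $\|\cdot\|_{(2)}$. For $r=1$, we have $\Ent(2)=0$ by \eqref{eq:norm}. Assume the lemma for $r$, and let $H\ge m^r$. Put
\[
\rho=2\rho_r(m^r)=2m^{-r(r-1)/2},\qquad C_0=32e^{96},\qquad T=C_0H/m^r,\qquad \eta=\rho T^{-r}.
\]
The induction hypothesis gives $\Ent(\rho)\le C_rm^r\log(2m)$.

\emph{One piece.} A tree $P$ of budget at most $1/T$ has the form $P(\xi)=G(\xi/T)$, where $G$ has budget at most $1$. The terms of $G$ of degrees $1,\dots,r$ lie in a ball of radius $2$ in a space of dimension at most $(m+1)^r$. This ball has an $\eta$-net of size at most $(6/\eta)^{(m+1)^r}$.

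Define $\widehat G$ by taking its terms of degree at most $r$ from the nearest point of this net. Take its higher terms from the nearest point to $G$ in a minimal $\rho$-cover of $\W_\infty(1)$. Put $\widehat P(\xi)=\widehat G(\xi/T)$. The substitution divides terms of degree $l$ by $T^l$, so
\[
\|P-\widehat P\|\le\eta/T+\rho T^{-r-1}=2\rho T^{-r-1}\le4/T .
\]
By \eqref{eq:norm}, $\|P\|\le2/T$, and hence $\|\widehat P\|\le6/T$.

\emph{The whole tree.} Write $g\in\W_\infty(1)$ as $F(P_1,\dots,P_M)$ by Lemma \ref{lem:cut}. The polynomial $F$ is multilinear with coefficients $0$ and $1$. At arguments of norm at most $6/T$, its first derivatives therefore have norm at most $(1+6/T)^M\le e^{96}$. Replacing the arguments one at a time gives
\[
\|g-F(\widehat P_1,\dots,\widehat P_M)\|\le16T\cdot e^{96}\cdot2\rho T^{-r-1}
=C_0\rho T^{-r}\le\rho\,(m^r/H)^r=2\rho_{r+1}(H).
\]
Counting the choices of $F$ and of the $\widehat P_i$, we obtain
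\[
\Ent(2\rho_{r+1}(H))\le16T\Big(\log8+\Ent(\rho)+(m+1)^r\log\frac{6T^r}\rho\Big)\le C_{r+1}H\log(2mH).
\]
This completes the induction. \qed

\subsection{Proof for Lemma \ref{lem:had}}
For bounded $t$, the first row alone works if $c_0$ is small enough. So we may assume that $t$ is large. Fix $\eta\in(0,1/8]$ with $4\eta\log(e/(4\eta))\le1/1024$. Let $\omega$ be uniform on $\{\pm1\}^t$, and put $v=A_t\omega/\sqrt t$.

Each $v_a$ is a normalized sum of $t$ independent signs. By the central limit theorem, $\P[|v_a|<z]\le z$ for $z\in\{\eta,1/8\}$ and large $t$. By Markov's inequality, the following event has probability at least $1/2$: at most $4\eta t$ coordinates have $|v_a|<\eta$, and at most $t/2$ have $|v_a|<1/8$. On this event, the pattern $\zeta_a=\sign(v_a)\mathbf 1\{|v_a|\ge\eta\}$ satisfies $\langle\zeta,v\rangle\ge t/16$.

For a fixed $\zeta\in\{0,\pm1\}^t$, orthogonality and Hoeffding's inequality give $\P[\langle\zeta,v\rangle\ge t/16]\le e^{-t/512}$. So at least $\frac12e^{t/512}$ distinct patterns occur on the event. They have at most $(e/(4\eta))^{4\eta t}\le e^{t/1024}$ possible zero sets. Hence at least $\frac12e^{t/1024}$ of them share one support.

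Let $D$ be the VC dimension of these sign patterns on that support. The Sauer--Shelah lemma gives $(et/D)^D\ge\frac12e^{t/1024}$, so $D\ge ct$. On a shattered set of $D$ rows, every sign vector is realized with $|v_a|\ge\eta$. Any sufficiently small $c_0\le\min\{c,\eta\}$ works. \qed

\subsection{Proof for Lemma \ref{lem:cube}}
The assumptions imply $m\ge2r$. Let $\mu$ be the largest power of two not exceeding $m/r$, and let $t$ be the largest power of two not exceeding $s/(2r)^r$. Then $\mu\ge m/(2r)$ and $c_rs\le t\le\mu^r$. Put
\[
N_l=\max\{1,t/\mu^{l-1}\}\quad(l\le r+1),\qquad t_l=N_l/N_{l+1}\quad(l\le r).
\]
Each $t_l$ is a power of two and is at most $\mu$, so enough distinct features are available. Also $N_l=t_l\cdots t_r$, $N_1=t$, and $N_l\le H/m^{l-1}$ for $l\le r$.

A tree of level $1$ has the form $\sum_{i\le t_1}\pm w_1\xi_{1,i}$. A tree of level $l$ has the form $\sum_{i\le t_l}(w_l\xi_{l,i})*G_i$, where the $G_i$ are trees of level $l-1$, each with its own signs. With suitable signs, a tree of level $r$ computes any $g_\omega$ with $a=w_1\cdots w_r$. It has $N_l$ leaves at level $l$, and hence at most $rt\le s$ leaves in total.

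The choice $w_l=1/(rN_l)$ gives budget $1$ and
\[
w_1\cdots w_r\ge\frac{r^{-r}}t\prod_{l=2}^r\frac{m^{l-1}}H=\frac{r^{-r}\rho_r(H)}t .
\]
Decreasing $w_1$ gives every smaller value of $a$. \qed

\section{Technical Results}
We use the following published results.
\begin{enumerate}
\item[(B1)] \emph{Rademacher bound and contraction} \cite[Theorem 3.3 and Lemma 5.7]{mohri}. Let the loss be $[0,1]$-valued and $\kappa$-Lipschitz, and let $\mathfrak R=\E\sup_{g\in\mathcal G}n^{-1}\sum_i\sigma_ig(x_i)$. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy $R(g)\le\widehat R(g)+2\kappa\mathfrak R+\sqrt{\log(1/\delta)/(2n)}$.
\item[(B2)] \emph{Warren's bound} (see \cite{gj}). Any $N\ge K$ real polynomials of degree at most $D$ in $K$ variables have at most $(8eDN/K)^K$ sign patterns.
\item[(B3)] \emph{Pseudo-dimension bound} \cite[Theorems 2.6.7 and 2.14.1]{vw}. For a $[0,1]$-valued class of pseudo-dimension at most $D\ge1$, the expected supremum of the difference between true and empirical means is at most $C\sqrt{D/n}$.
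\item[(B4)] \emph{Assouad's lemma} \cite[Theorem 2.12]{tsyb09}. Suppose that laws indexed by $\theta\in\{\pm1\}^N$ have KL divergence at most $1/2$ whenever their indices differ in one coordinate. Then for any estimator of $\theta$, there is a $\theta$ under which the expected number of wrong coordinates is at least $N/4$.
\item[(B5)] \emph{Progressive mixture rule} \cite[Section 4.1]{audibert}. Let $\pi$ be a prior on a countable set of $[-1,1]$-valued functions, and let $d(y,y')=(y-y')^2/2$. There is an estimator $\hat g$ such that, for every distribution with $|y|\le1$,
\[
\E R(\hat g)\le\inf_f\Big\{R(f)+\frac4n\log\frac1{\pi(f)}\Big\}.
\]
\end{enumerate}

\end{document}
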